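# The Robust Least Core of Stochastic Newsvendor Games with Known Marginal Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

Retailers who pool inventories often know their own demand distributions but not the dependence between them. Doan and Nguyen proposed dividing the pooled profit in fixed proportions, and measured the resulting instability by the robust least core value. We ask how large this value is, and whether a more flexible division of the total can reduce it. Suppose that only univariate marginals, with finite variances, are known. Let $\rho$ be the ratio of the pool's profit at mean demand to its worst-case expected profit. An explicit affine rule limits the excess of every coalition to the fraction $(\sqrt\rho-1)/(\sqrt\rho+1)$ of the total expected profit. No rule based on that total does better, up to an error that vanishes when all retailers are small. For fixed proportions we find the sharp upper bound in terms of $\rho$, which is at most twice as large. For finitely supported demands with bounded relative dispersion, the robust least core value is strongly NP-hard to compute but has an efficient additive approximation scheme.

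## 1 Introduction

Cooperative game theory asks how a joint payoff should be divided so that no group of players prefers to act alone. The excess of a coalition is the amount by which its own payoff exceeds its share. The core consists of the divisions with no positive excess, and the least core minimizes the largest excess.

Inventory pooling is a standard application. If the joint demand distribution is known, the newsvendor game has a non-empty core [13], and a core allocation can be obtained by duality [4]. Doan and Nguyen [7] consider retailers who know only marginal distributions and must fix their percentages of the profit in advance. They prove that robust imputations exist, and that the robust core is non-empty at extreme cost-to-price ratios when demands have finite support. At intermediate ratios they observe positive robust least core values numerically. They compute these values by a linear program of exponential size, or by constraint generation with a mixed-integer subproblem.

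*How much instability does unknown dependence create, and is the use of fixed percentages to blame?* We show that, in a market of small retailers, the unavoidable instability is determined by a single ratio of profits. Fixed percentages increase it by a factor of at most two.

Later work has concentrated on the existence and computation of stable allocations. The revision [8] of [7] treats ordering quantities as decisions of the coalitions. The journal article [9] gives existence conditions for a robust newsvendor game with possibly overlapping marginals. Ryzák and Černý [17] study cores under stochastic dominance, with an application to newsvendors. Pantazis et al. [15] use Wasserstein ambiguity with a deterministic total payoff. Proportional and affine divisions of a random payoff go back to [21] and [20], and approximation of least cores in deterministic games is studied in [18]. We know of no earlier sharp bounds or approximation scheme for the robust least core value of [7].

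Several of our tools are established. Mao and Wang [12] describe by convex order the limiting averages of identically distributed variables with arbitrary dependence, and our Lemma 3 uses that viewpoint. Our flow formulation follows the dynamic programming approach of Padmanabhan et al. [14]. The function $(\sqrt\rho-1)/(\sqrt\rho+1)$ is Birkhoff's contraction coefficient [2]. It also arises in bounds on distances between normalized vectors [16], and the maximization in our upper bound is of that kind. The main new ingredient is a joint distribution under which a prescribed coalition obtains almost its full pooling gain, while the other retailers add almost nothing to that gain.

### Contributions and paper outline

Unless stated otherwise, the known marginals are univariate and have finite variances.

1. Section 2 characterizes non-emptiness of the robust core when at least three retailers are profitable alone. It also reduces the game, with an explicit error, to three numbers per retailer.
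2. Section 3 proves the main bounds and their sharpness. The lower bound extends to Lipschitz contracts on realized profit or on regional demand totals.
3. Section 4 gives a compact linear program for markets of small retailers. For finitely supported demands with bounded relative dispersion, it gives an efficient approximation scheme and rules out a fully polynomial one unless P = NP. Section 5 evaluates the formulas on examples.

## 2 Stochastic Newsvendor Games

### 2.1 Definitions

Let $\mathcal N=\{1,\dots,N\}$. Retailer $i$ has demand $\tilde d_i\ge0$ with distribution function $F_i$ and finite variance. The unit cost $c$ and price $p$ satisfy $0<c<p$. Put $\alpha=(p-c)/p$ and $y_i=F_i^{-1}(\alpha)$, where $F_i^{-1}$ is the left-continuous quantile function. For a vector $x$, write $x(S)=\sum_{i\in S}x_i$.

Let $\mathcal P$ be the set of all joint distributions with these marginals. Coalition $S$ orders $y(S)$, which maximizes its worst-case expected profit [7, Corollary 1]. With $X_i=p(y_i-\tilde d_i)$, its payoff under $P\in\mathcal P$ is
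$$v_P(S)=(p-c)y(S)-\mathbb E_P[X(S)^+].$$

The expected surplus, expected shortage and stand-alone profit of retailer $i$ are
$$a_i=\mathbb E X_i^+,\qquad b_i=\mathbb E X_i^-,\qquad r_i=(p-c)y_i-a_i=p\int_0^\alpha F_i^{-1}(u)\,du\ge0 .$$

**Assumption 1.** $V:=r(\mathcal N)>0$.

We have $v_P(S)=r(S)+g_P(S)$, where the pooling gain is
$$g_P(S)=a(S)-\mathbb E_PX(S)^+=b(S)-\mathbb E_PX(S)^-=\mathbb E_P\min\Big\{\sum_{i\in S}X_i^+,\sum_{i\in S}X_i^-\Big\}.\tag{1}$$
Consequently,
$$0\le g_P(S)\le g_P(\mathcal N),\qquad g_P(S)\le m(S):=\min\{a(S),b(S)\}.\tag{2}$$

Let $Q_i(u)=p(y_i-F_i^{-1}(u))$ and $Q_S=\sum_{i\in S}Q_i$. These functions are non-increasing, non-negative on $(0,\alpha]$ and non-positive on $(\alpha,1)$. If $U$ is uniform on $(0,1)$, then $X_i=Q_i(U)$ defines the comonotone distribution $P_0$. It has $g_{P_0}=0$, so $V$ is the worst-case total payoff.

**Definition 1** ([7]). Let $v^{\max}(S)=\sup_{P\in\mathcal P}v_P(S)/v_P(\mathcal N)$. The *robust $\epsilon$-core* consists of the vectors $x$ with $x(\mathcal N)=1$ and $x(S)\ge v^{\max}(S)-\epsilon$ for all $S\subseteq\mathcal N$. The *robust core* is the case $\epsilon=0$. The *robust least core value* $\epsilon^*$ is the least $\epsilon\ge 0$ for which the set is non-empty.

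Our bounds use the parameters
$$M=m(\mathcal N),\qquad \gamma=M/V,\qquad \rho=1+\gamma .$$
Here $\rho V=V+M$ is the profit from ordering $y(\mathcal N)$ when total demand equals its mean.

To measure the size of individual retailers, let $\delta_\infty\in[0,\infty]$ be the largest diameter of the support of an $X_i$, and put
$$\delta_2=\Big(\sum_i\mathbb EX_i^2\Big)^{1/2},\qquad \delta=\min\{\delta_2,\delta_\infty\}.$$
Since zero lies in the support of $X_i$, we have $a_i,b_i\le\delta$. When the $r_i$ are bounded away from zero, $\delta/V=O(1/N)$ for uniformly bounded $X_i$, and $\delta_2/V=O(N^{-1/2})$ for uniformly bounded second moments.

### 2.2 Non-emptiness of Robust Cores

We first show that exact stability is possible only when pooling is worthless. This complements the sufficient conditions in [7, Theorem 4].

**Theorem 1.** *Suppose at least three retailers have $r_i>0$. The robust core is non-empty if and only if $a_ib_j=0$ for all $i\ne j$. In that case $g_P=0$ for every $P\in\mathcal P$.*

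**Proof.** If the condition holds, then almost surely no two of the $X_i$ have strictly opposite signs. By (1), $g_P=0$, and $r/V$ is in the robust core.

Now suppose $a_1b_2>0$, and let $S=\{1,2\}$. Stability under $P_0$ forces $x=r/V$. A non-empty robust core therefore requires
$$g_P(S)\le \frac{r(S)}V\,g_P(\mathcal N)\quad\text{for all }P,\tag{3}$$
where $r(S)/V<1$.

There is $h>0$ such that, for all small $q>0$, we have $Q_1\ge h$ on $I_1=(0,q)$ and $Q_2\le-h$ on $I_3=(1-q,1)$. Let $I_2=(\alpha-q,\alpha)$. Start from $X_i=Q_i(U)$. In the argument of $Q_1$, interchange $I_1$ and $I_2$ by translation. In the argument of $Q_2$, interchange $I_2$ and $I_3$. This preserves the marginals.

Put $\omega=Q_{\mathcal N}(\alpha-q)$, which tends to zero with $q$ by left-continuity. There are three cases:

- If $U\in I_2$, then $X_1\ge h$ and $X_2\le-h$. The other variables are non-negative and sum to at most $\omega$.
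- If $U\in I_3$, then $0\le X_2\le\omega$ and the other variables are non-positive.
- Otherwise, no two variables have strictly opposite signs.

By (1), $g_P(S)\ge qh$ and $g_P(\mathcal N)\le g_P(S)+2q\omega$. Hence $g_P(S)/g_P(\mathcal N)\to1$ as $q\to0$, contradicting (3). □

### 2.3 Approximation of the Characteristic Function

**Lemma 1.** *For each coalition $S$ there is $P\in\mathcal P$ with*
$$m(S)-\delta/2\le g_P(S)\le g_P(\mathcal N)\le m(S).$$

**Proof.** Write $m=m(S)$. If $m=0$, take $P_0$. Otherwise, let $H$ be an event whose conditional probability given $U$ is $m/a(S)$ when $U\le\alpha$, and $m/b(S)$ when $U>\alpha$. Then
$$\mathbb E[Q_S(U)^+1_H]=\mathbb E[Q_S(U)^-1_H]=m.\tag{4}$$

Put $\pi=\mathbb P(H)$. Let $(Y_i)_{i\in S}$ be a random vector, independent of $(U,1_H)$, in which $Y_i$ has the law of $Q_i(U)$ given $H$. Then $\mathbb EY(S)=0$ and $\pi\mathbb EY_i^2\le\mathbb EX_i^2$. We can choose its joint law so that
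$$\pi\,\mathbb E|Y(S)|\le\delta.\tag{5}$$

Indeed, independent coordinates give the bound $\delta_2$. For the bound $\delta_\infty$, use the classical rearrangement device (compare [5]) of coupling each new variable countermonotonically with the preceding sum. If a non-decreasing function and a non-increasing function both have oscillation at most $\delta_\infty$, so does their sum. By induction, $Y(S)$ lies in an interval of length $\delta_\infty$. Its mean is zero, so $|Y(S)|\le\delta_\infty$.

Define $X_i=Y_i$ if $i\in S$ and $H$ occurs, and $X_i=Q_i(U)$ otherwise. This preserves the marginals. By (4) and (5),
$$\mathbb EX(S)^+=a(S)-m+\tfrac\pi2\mathbb E|Y(S)|\le a(S)-m+\delta/2 .$$
Since $Y(S)$ has mean zero and is independent of $(U,1_H)$,
$$\mathbb EX(\mathcal N)^+\ge\mathbb E[X(\mathcal N)1_{\{U\le\alpha\}}]=a(\mathcal N)-m.\tag{6}$$
The claim follows from (1) and (2). □

Taking $S=\mathcal N$ shows that $\rho$ is within $\delta/(2V)$ of the ratio between the best-case and worst-case total payoffs.

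**Theorem 2.** *Let $w(S)=\dfrac{r(S)+m(S)}{V+m(S)}$. For every coalition $S$,*
$$w(S)-\frac{\delta}{2V}\le v^{\max}(S)\le w(S).$$

**Proof.** For $g\ge0$,
$$\frac{d}{dg}\,\frac{r(S)+g}{V+g}=\frac{V-r(S)}{(V+g)^2}\in[0,1/V].\tag{7}$$
By (2), $v_P(S)/v_P(\mathcal N)\le(r(S)+g_P(S))/(V+g_P(S))\le w(S)$. Lemma 1 gives the lower bound. □

## 3 Instability of Payoff Distributions

If $M=0$, there is no pooling gain and $\epsilon^*=0$. In this section we assume $M>0$.

### 3.1 Rules Based on the Total Payoff

**Definition 2.** A *sharing rule* is any map $t\mapsto x(t)\in\mathbb R^N$ with $\sum_ix_i(t)=t$. Its *instability* is
$$\sup_{P\in\mathcal P}\ \max_{S\subseteq\mathcal N}\ \frac{v_P(S)-\sum_{i\in S}x_i(v_P(\mathcal N))}{v_P(\mathcal N)} .$$

Thus $\epsilon^*$ is the least instability of a linear rule. Let $\mu=a/M$ if $a(\mathcal N)\le b(\mathcal N)$, and $\mu=b/M$ otherwise. This vector records each retailer's share of the scarcer of surplus and shortage. Define
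$$\beta=\frac{\sqrt\rho-1}{\sqrt\rho+1},\qquad 
\psi=\max_{0\le\tau\le1}\frac{\gamma\tau}{(1+\tau)(1+\gamma\tau)}=
\begin{cases}\gamma/(2+2\gamma),&\gamma\le1,\\ \gamma/(1+\sqrt\gamma)^2,&\gamma\ge1.\end{cases}$$

**Theorem 3.**

*i) The affine rule $x_i(t)=r_i+\mu_i(t-V)$ has instability at most $\beta$.*

*ii) Every sharing rule has instability at least $\beta-3\delta/V$.*

*iii) The vector $(1-\psi)r/V+\psi\mu$ is in the robust $\psi$-core, and*
$$\beta-3\delta/V\le\epsilon^*\le\psi\le2\beta .$$
*If $r/V=\mu$, as holds for identical retailers, then $\epsilon^*\le\beta$.*

The lower bound uses a standard rounding argument.

**Lemma 2.** *For $z\in[0,1]^N$ there is a random coalition $S$ with $\mathbb P(i\in S)=z_i$ that always satisfies $m(S)\ge\min\{a^\top z,b^\top z\}-2\delta$.*

**Proof.** Write $z$ as a convex combination of vertices of
$$\{z'\in[0,1]^N:a^\top z'=a^\top z,\ b^\top z'=b^\top z\}.$$
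Each vertex has at most two fractional coordinates. Draw a vertex with the given weights and round these coordinates without bias. The claim follows from $a_i,b_i\le\delta$. □

**Proof of Theorem 3.** Put $s=1/(1+\sqrt\rho)$. From $\beta=\gamma s^2=1-2s$ we obtain
$$\frac{\gamma\tau(1-\tau)}{1+\gamma\tau}=\beta-\frac{\gamma(\tau-s)^2}{1+\gamma\tau}.\tag{8}$$

i) Let $\tau=\mu(S)$, so that $m(S)\le\tau M$. By (2) and (8), the normalized excess of $S$ is
$$\frac{g_P(S)-\tau g_P(\mathcal N)}{V+g_P(\mathcal N)}\le\frac{(1-\tau)g_P(S)}{V+g_P(S)}\le\frac{\gamma\tau(1-\tau)}{1+\gamma\tau}\le\beta.\tag{9}$$

ii) Let $g=sM-5\delta/2$. If $g\le0$, then $\beta\le sM/V\le3\delta/V$, and there is nothing to prove. Otherwise, draw $S$ from Lemma 2 with all $z_i=s$. For every outcome, the distribution of Lemma 1 satisfies
$$g_P(\mathcal N)\ge g,\qquad g_P(\mathcal N)-g_P(S)\le\delta/2 .$$
Gains are linear in $P$. Mixing this distribution with $P_0$ therefore gives $P_S$ with $g_{P_S}(\mathcal N)=g$ and $g_{P_S}(S)\ge g-\delta/2$.

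The rule returns the same vector $x(V+g)$ under all the distributions $P_S$. On average, $S$ receives the fraction $s$ of it. The instability is thus at least
$$\frac{sV+g-\delta/2}{V+g}-s=\frac{(1-s)g-\delta/2}{V+g}\ge\frac{(1-s)sM}{V+sM}-\frac{3\delta}V=\beta-\frac{3\delta}V .$$
The inequality holds because $g\mapsto g/(V+g)$ is $1/V$-Lipschitz.

iii) Put $\sigma=r(S)/V$ and $\tau=\mu(S)$. By Theorem 2 and (7), the excess of $S$ under the proposed vector is at most
$$\frac{\sigma+\gamma\tau}{1+\gamma\tau}-(1-\psi)\sigma-\psi\tau .$$
This is affine in $\sigma\in[0,1]$. At $\sigma=1$ it equals $\psi(1-\tau)$, and at $\sigma=0$ it is at most $\psi$ by the definition of $\psi$. Hence $\epsilon^*\le\psi$.

For $0<\tau\le1$,
$$(1+\tau)(1+\gamma\tau)/\tau\ge1+\rho\ge(1+\sqrt\rho)^2/2,$$
so $\psi\le2\gamma s^2=2\beta$. The lower bound is a case of ii). If $r/V=\mu$, the rule in i) is linear. □

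Neither bound on $\epsilon^*$ can be improved as a function of $\rho$.

**Proposition 1.** *Fix $0<c<p$ and $\rho>1$. There are two sequences of games, with $\delta/V\to0$ and profit ratios tending to $\rho$, along which $\epsilon^*$ tends to $\beta$ and to $\psi$, respectively.*

**Proof.** For $0<\theta<1$, let $D_\theta$ take the values $0$, $1$ and $1/(1-\alpha)$ with probabilities $\alpha(1-\theta)$, $\alpha\theta$ and $1-\alpha$. A retailer with this demand orders one unit and has $(r_i,a_i,b_i)=(p-c)(\theta,1-\theta,1)$.

For the first sequence, take $n$ retailers with demand $D_{1/\rho}$ and apply Theorem 3 iii).

For the second, take $n$ retailers with demand $(\gamma/n)D_{1/n}$, and a retailer $0$ with constant demand one. Fix $\tau\in(0,1]$. By Theorem 2, $v^{\max}(\{0\})\to1$, and any $\lceil\tau n\rceil$ of the other retailers have value tending to $\gamma\tau/(1+\gamma\tau)$. A least core vector therefore satisfies $1-x_0\le\epsilon^*+o(1)$. Averaging its constraints over the latter coalitions gives
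$$\frac{\lceil\tau n\rceil}{n}(1-x_0)+\epsilon^*\ge\frac{\gamma\tau}{1+\gamma\tau}-o(1).$$
Combining these inequalities and optimizing $\tau$ gives $\liminf\epsilon^*\ge\psi$. Theorem 3 iii) gives the reverse bound. □

**Remark 1.** Changing the pool's order, as allowed in [8], does not remove the lower bound for fixed proportions. Under the distribution of Lemma 1, any order $y$ earns at most
$$(p-c)y-p\,\mathbb E[(y-\tilde d(\mathcal N))1_{\{U\le\alpha\}}]=V+m(S),$$
by (6). So the lower bound of Theorem 2 holds for every order that always gives the pool a positive payoff, provided $S$ may still order $y(S)$. Averaging with Lemma 2 at $z_i=s$, and using (7), again gives a least core value of at least $\beta-3\delta/V$.

**Remark 2.** Suppose joint laws are known on disjoint blocks and coalitions order jointly. A union of blocks orders the sum of the block quantiles [7, Lemma 2], and every coupling of the block totals is admissible. Theorem 3 ii) then applies with each block treated as one retailer. We do not claim the upper bounds for that model.

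### 3.2 Contracts Based on Realized Demand

If every retailer's realized demand is observed, the dual allocation of Anupindi et al. [1] is exactly stable. It pays retailer $i$ the amount $(p-c)y_i-X_i1_{\{X(\mathcal N)>0\}}$. We now consider contracts that observe only aggregates.

Partition $\mathcal N$ into regions $\mathcal N_1,\dots,\mathcal N_k$, and let $W=(X(\mathcal N_j))_{j\le k}$. The realized profit is
$$\Pi(W)=(p-c)y(\mathcal N)-\Big(\sum_jW_j\Big)^+.$$
An *$L$-Lipschitz contract* consists of functions $\phi_i$ on $\prod_j(-\infty,p\,y(\mathcal N_j)]$ that sum to $\Pi$, such that every $\phi_S=\sum_{i\in S}\phi_i$ is $L$-Lipschitz in the $\ell_1$ norm. Its instability is given by Definition 2 with payments $\mathbb E_P\phi_i(W)$.

**Theorem 4.** *Every $L$-Lipschitz contract on $k$ regional totals has instability at least*
$$\beta-\big(L\sqrt k+\tfrac12\big)\,\delta_2/V .$$

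**Proof.** Take $H$ and independent variables $Y_i$ as in Lemma 1 for the coalition $\mathcal N$. Independently of these and of $U$, include each retailer in $S$ independently with probability $s=1/(1+\sqrt\rho)$. Set $X_i=Y_i$ if $i\in S$ and $H$ occurs, and $X_i=Q_i(U)$ otherwise. Given $S$, this defines some $P_S\in\mathcal P$. Expectations below include the randomness of $S$.

Let $\bar W=\mathbb E[W\mid U,1_H]$. The $X_i$ are conditionally independent given $(U,1_H)$, so
$$\mathbb E\|W-\bar W\|_1\le\sum_j\Big(\sum_{i\in\mathcal N_j}\mathbb EX_i^2\Big)^{1/2}\le\sqrt k\,\delta_2 .$$

Since $\mathbb EY(\mathcal N)=0$, we have $\sum_j\bar W_j=(1-s1_H)Q_{\mathcal N}(U)$. By (4), $\mathbb E\Pi(\bar W)=V+sM$. The function $\Pi$ is concave and $\bar W$ is independent of $S$. Hence
$$\mathbb E\,v_{P_S}(\mathcal N)\le V+sM,\qquad \mathbb E\,\phi_S(W)\le s(V+sM)+L\sqrt k\,\delta_2 .$$

The sum $Y(S)=\sum_i1_{\{i\in S\}}Y_i$ has independent terms and mean zero. As in Lemma 1, $\mathbb EX(S)^+\le s(a(\mathcal N)-M)+\delta_2/2$, and therefore
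$$\mathbb E\,v_{P_S}(S)\ge s(V+M)-\delta_2/2 .$$

Let $e\ge0$ be the instability. Averaging its defining inequality over the pairs $(P_S,S)$ gives
$$e\,(V+sM)\ge s(1-s)M-\big(L\sqrt k+\tfrac12\big)\delta_2 .$$
Divide by $V+sM$ and use (8). □

Any contract whose payments are non-decreasing functions of realized profit has $k=L=1$. The affine rule of Theorem 3 is such a contract, so it is optimal in this class up to $3\delta_2/(2V)$. When $\delta_2/V=O(N^{-1/2})$ and $L$ is bounded, even $o(N)$ regional totals give no asymptotic improvement on it.

## 4 Computation of Robust Least Cores

### 4.1 A Compact Linear Program

Fix an integer $K\ge1$. For $k=1,\dots,K$, let $g_k=V(K-k)/k$, and retain the indices with $g_k\le M$. Put
$$Z_k=\{z\in[0,1]^N:a^\top z\ge g_k,\ b^\top z\ge g_k\},$$
and consider
$$\min_{x,e}\ e\quad\text{s.t.}\quad x(\mathcal N)=1,\qquad x^\top z+e\ge\frac{r^\top z+g_k}{V+g_k}\quad\forall k,\ z\in Z_k .\tag{10}$$

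By duality, the constraints with index $k$ hold if and only if there are $\lambda_k,\lambda_k'\ge0$ with
$$e\ge\frac{g_k}{V+g_k}-(\lambda_k+\lambda_k')g_k+\sum_i\Big(\frac{r_i}{V+g_k}+\lambda_ka_i+\lambda'_kb_i-x_i\Big)^+ .$$
Thus (10) is a linear program with $O(NK)$ variables and constraints.

**Proposition 2.** *An optimal solution $(x,e)$ of (10) satisfies $e\le\epsilon^*+3\delta/V$, and $x$ is in the robust $(e+1/K)$-core.*

**Proof.** Let $x^*$ be a least core vector and let $z\in Z_k$. For the random coalition of Lemma 2, Theorem 2 and (7) give
$$x^*(S)+\epsilon^*\ge\frac{r(S)+g_k}{V+g_k}-\frac{3\delta}V .$$
Taking expectations shows that $(x^*,\epsilon^*+3\delta/V)$ is feasible.

Conversely, given $S$, choose $k$ with $(k-1)/K<V/(V+m(S))\le k/K$. The indicator vector of $S$ lies in $Z_k$, and
$$v^{\max}(S)\le1-\frac{V-r(S)}{V+m(S)}\le\frac{r(S)+g_k}{V+g_k}+\frac1K\le x(S)+e+\frac1K .\qquad\square$$

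### 4.2 An Approximation Scheme

We now allow retailers of any size. In this subsection and the next, the marginals have finite support and all data are rational and listed explicitly. For a positive integer $\kappa$, the game has *relative dispersion at most $\kappa$* if
$$\sum_i\|X_i\|_2\le\kappa V,\qquad\text{where }\|X_i\|_2=(\mathbb EX_i^2)^{1/2}.$$

**Theorem 5.** *Given such a game and $0<\eta<1$, one can compute $\epsilon^*$ within $\eta$, and a vector in the robust $(\epsilon^*+\eta)$-core, in time $2^{O(\kappa^3/\eta^3)}$ times a polynomial in the input size.*

It suffices to achieve error $60\eta$ when $1/\eta\ge4$ is an integer. Rescale so that $V=1$, and let $K=\kappa^2/\eta^2$. Call retailer $i$ *small* if both $r_i$ and $\|X_i\|_2$ are at most $\eta/(2K+2)$. Let $\mathcal J$ be the set of small retailers and $\mathcal L$ its complement.

Let $\xi_i\in\mathbb Q^{K+1}$ consist of $r_i$ and the integrals of $Q_i$ over the $K$ equal subintervals of $(0,1)$. Then $\|\xi_i\|_1\le r_i+\|X_i\|_2$, and
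$$|\mathcal L|=O(\kappa^3/\eta^3),\qquad\sum_{i\in\mathcal J}\mathbb EX_i^2\le\eta^2,\qquad\|\xi_i\|_1\le\frac\eta{K+1}\quad(i\in\mathcal J).\tag{11}$$

**Lemma 3.** *If $S\cap\mathcal L=S'\cap\mathcal L$, then*
$$|v^{\max}(S)-v^{\max}(S')|\le4\|\xi(S)-\xi(S')\|_1+10\eta .$$

**Proof.** We use two known facts about integrable variables. For given marginals, the comonotone sum is largest in convex order [6]. If $Z$ is below $Z'$ in convex order, they have a coupling with $\mathbb E[Z'\mid Z]=Z$ [19].

Let $D=\|Q_S-Q_{S'}\|_{L^1(0,1)}$, and fix $P$. On an enlarged probability space, write $X(S)$ as a non-increasing function of a uniform variable $U$. Replace $X_i$ by $Q_i(U)$ for each $i\notin S$. By the first fact, this cannot decrease $v_P(S)/v_P(\mathcal N)$. We may therefore assume that $P$ has this form.

Put $J=S\setminus\mathcal L$ and $J'=S'\setminus\mathcal L$. The two facts provide a uniform variable $U'$ with $\mathbb E[Q_J(U')\mid X(J)]=X(J)$. For $i\in J'$, draw $U_i$ from the conditional law of $U'$ given $X(J)$, independently conditional on $(X,U)$. Define
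$$X_i'=\begin{cases}X_i,&i\in S\cap\mathcal L,\\ Q_i(U_i),&i\in J',\\ Q_i(U),&i\notin S'.\end{cases}$$
This defines a distribution $P'\in\mathcal P$.

The conditional mean of $X'(J')$ is $\mathbb E[Q_{J'}(U')\mid X(J)]$, which is within $D$ of $X(J)$ in $L^1$. Its expected conditional variance is at most $\eta^2$, by (11). Hence
$$\mathbb E|X'(S')-X(S)|\le D+\eta,\qquad \mathbb E|X'(\mathcal N)-X(\mathcal N)|\le2D+\eta .$$
Also $|a(S)-a(S')|\le D$, since $a(S)=\int_0^\alpha Q_S$. Payoff ratios lie in $[0,1]$ and have denominators at least one. So (1) gives
$$\Big|\frac{v_P(S)}{v_P(\mathcal N)}-\frac{v_{P'}(S')}{v_{P'}(\mathcal N)}\Big|\le|r(S)-r(S')|+4D+2\eta.\tag{12}$$

It remains to bound $D$. Let $\bar Q_i$ be obtained by averaging $Q_i$ on each of the $K$ subintervals. Clipping $Q_i$ to $[-h,h]$ changes it by at most $\|X_i\|_2^2/(4h)$ in $L^1$. The clipped function is monotone, so it is within $2h/K$ of its averaged version. Since averaging contracts $L^1$, the choice $h=\|X_i\|_2\sqrt K/2$ yields
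$$\|Q_i-\bar Q_i\|_{L^1}\le2\|X_i\|_2/\sqrt K .$$
This is trivial if $X_i=0$. Summing over $i$ gives
$$|r(S)-r(S')|+D\le\|\xi(S)-\xi(S')\|_1+2\eta .$$
Substitute this in (12), take the supremum over $P$, and interchange $S$ and $S'$. □

**Proof of Theorem 5.** Cover $[-1-\kappa,1+\kappa]^{K+1}$ by $2^{O(K\log K)}$ closed boxes of side $\eta/(K+1)$. For each box $C$, let
$$Z_C=\Big\{z\in[0,1]^{\mathcal J}:\sum_{i\in\mathcal J} z_i\xi_i\in C\Big\},$$
and discard the empty sets. A vertex of $Z_C$ has at most $K+1$ fractional coordinates. Call $J\subseteq\mathcal J$ a *rounding for $C$* if it is obtained by rounding those coordinates of some vertex. By (11), any two roundings $J,J'$ for $C$ satisfy $\|\xi(J)-\xi(J')\|_1\le3\eta$.

Choose one rounding $J_C$ for each box. For every $T\subseteq\mathcal L$, compute a number $\hat v(T,C)$ within $8\eta$ of $v^{\max}(T\cup J_C)$, using Lemma 4 in the Appendix. By Lemma 3, every rounding $J$ for $C$ satisfies
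$$|\hat v(T,C)-v^{\max}(T\cup J)|\le30\eta.\tag{13}$$

Now solve
$$\min_{x,e}\ e\quad\text{s.t.}\quad x(\mathcal N)=1,\qquad x(T)+\sum_{i\in\mathcal J}x_iz_i+e\ge\hat v(T,C)\quad\forall\,T,\ C,\ z\in Z_C .$$
Dualizing the minimization over each $Z_C$ gives a linear program within the stated size bound.

The indicator vector of any $J\subseteq\mathcal J$ belongs to some $Z_C$ and is a vertex of it. By (13), a feasible $x$ is therefore in the robust $(e+30\eta)$-core.

Conversely, each vertex of $Z_C$ is a convex combination of its roundings. By (13), any least core vector is feasible with $e=\epsilon^*+30\eta$. The optimal value is thus within $30\eta$ of $\epsilon^*$, and an optimal $x$ is in the robust $(\epsilon^*+60\eta)$-core. □

### 4.3 Hardness

**Theorem 6.** *Computing $\epsilon^*$ is strongly NP-hard, even when $p=2$, $c=1$ and the relative dispersion is at most $13$. Unless P = NP, no algorithm approximates it within $\eta$ on these games in time polynomial in the input size and $1/\eta$.*

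**Proof.** Let $C_1,\dots,C_n$ be triples in $E=\{1,\dots,n\}$, where $n=3k\ge6$. Deciding whether $k$ of them cover $E$ is NP-complete [11].

*Construction.* Put $\Lambda=10(n+2)$. For an integer $h\ge1$ and a set $C\subseteq E$, define an odd function on $\{-n-1,\dots,n+1\}$ by
$$f_{h,C}(j)=h(\Lambda-2j)+1_{\{j\in C\}}-1_{\{j-1\in C\}},\qquad 1\le j\le n+1 .$$
On the positive integers it is positive, non-increasing and at most $h\Lambda$. With $\Sigma_\ell=\sum_{j=1}^\ell(\Lambda-2j)$,
$$\sum_{j=1}^\ell f_{h,C}(j)=h\Sigma_\ell+1_{\{\ell\in C\}}.\tag{14}$$

Let $\zeta$ be uniform on $\{-n-1,\dots,n+1\}$, and let
$$A=\frac{\Sigma_{n+1}}{2n+3}=\frac{9(n+1)(n+2)}{2n+3}.$$
Since $n\ge6$, we have $\Lambda\le50A/21$. A retailer of type $(h,C)$ has *weight* $h$ and the non-negative demand
$$\tfrac{25}{21}hA-\tfrac12f_{h,C}(\zeta).$$
It orders $25hA/21$, so its variable $X_i$ has the law of $f_{h,C}(\zeta)$. Thus $a_i=b_i=hA$, $r_i=4hA/21$ and $\|X_i\|_2\le13r_i$.

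Create a retailer $0$ of type $(k,E)$ and, for each triple $C_i$, two retailers $i,i'$ of type $(1,C_i)$. The total weight is $7k$. We have $r/V=\mu$ and
$$\gamma=\tfrac{21}4,\qquad s=\tfrac27,\qquad\beta=\tfrac37,\qquad(2n+3)V=4n(n+1)(n+2).$$
In particular, $\epsilon^*\le3/7$.

*Suppose a cover exists.* Let $J$ be its set of indices and $J'$ the set of their twins. Divide the remaining twin pairs into two coalitions $G_1,G_2$ of $k$ pairs each. The five coalitions
$$\{0\}\cup J,\qquad\{0\}\cup J',\qquad J\cup J',\qquad G_1,\qquad G_2$$
all have weight $2k$.

For one such coalition $S$, evaluate all the functions at a common $\zeta$. In the first two cases, reverse the sign for retailer $0$. In the other cases, reverse it for the primed members of $S$. Then $X(S)=0$, and all retailers outside $S$ have the same sign. Hence $g_P(S)=g_P(\mathcal N)=m(S)$ and $v^{\max}(S)=w(S)=5/7$.

With multipliers $\frac12,\frac12,\frac12,1,1$, these coalitions cover every retailer exactly once. Adding their least core constraints gives $1\ge\frac72(\frac57-\epsilon^*)$. Thus $\epsilon^*=3/7$.

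*Suppose no cover exists.* Let $\omega=1/(35n(n+1)(n+2))$. We claim that, under $x=r/V$, every coalition $S$ containing $0$ has excess at most $3/7-\omega$.

If the weight of $S$ is not $2k$, then $|\mu(S)-s|\ge1/(7k)$. By (8) and (9), its excess is below $3/7$ by at least $3/(175k^2)\ge\omega$.

If the weight is $2k$, the $k$ triples of its other members miss some $\ell\in E$. Given any $P$, represent $X_0$ as $f_{k,E}(\zeta)$, and let $H=\{-\ell\le\zeta\le-1\}$. By (14),
$$\mathbb E[X_01_H]=-\frac{k\Sigma_\ell+1}{2n+3},\qquad\mathbb E[X_i1_H]\le\frac{\Sigma_\ell}{2n+3}\quad(i\in S\setminus\{0\}).$$
The inequality holds because the $\ell$ largest of the $2n+3$ equally likely values of $X_i$ sum to $\Sigma_\ell$. Therefore $\mathbb EX(S)^-\ge1/(2n+3)$, and (1) gives $g_P(S)\le m(S)-1/(2n+3)$.

On $[0,m(S)]$, the derivative in (7) is at least $4/(35V)$. As in Theorem 2, it follows that $v^{\max}(S)\le5/7-\omega$. This proves the claim.

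Transfer $\omega/2$ from retailer $0$ equally to the other $2n$ retailers. Coalitions containing $0$ now have excess at most $3/7-\omega/2$. Every other non-empty coalition gains at least $\omega/(4n)$. Hence $\epsilon^*\le3/7-\omega/(4n)$.

The two cases differ by $\Omega(n^{-4})$. Multiplying all demands by $42(2n+3)$ makes them polynomially bounded integers and leaves $\epsilon^*$ unchanged. All probabilities are multiples of $1/(2n+3)$. Both assertions follow. □

## 5 Numerical Results

We evaluate the formulas for identical retailers.

For demands uniform on $[0,1]$, the value is available exactly. Here $\gamma=\min\{1,c^2/(p-c)^2\}$. The event $H=\{|U-\alpha|\le\min(\alpha,1-\alpha)\}$ satisfies (4) and makes each $Y_i$ uniform on a symmetric interval. Any two or more such variables can be coupled to have sum zero [10]. The proof of Lemma 1 then gives $v^{\max}(S)=w(S)$ for $|S|\ge2$, while singletons have value $1/N$. Equal shares are optimal by symmetry, so for $N\ge2$,
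$$\epsilon^*=\max_{2\le k\le N}\frac{\gamma k(N-k)}{N(N+\gamma k)} .$$

For $c/p\ge1/2$, this equals $2/15$, $1/6$ and $6/35\approx0.1714$ at $N=3,4,5$. The limit is $3-2\sqrt2\approx0.1716$, so the asymptotic formula is already accurate for five retailers.

| $c/p$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| Uniform: $\rho$ | 1.012 | 1.111 | 2 | 2 | 2 |
| Uniform: $\lim\epsilon^*$ | 0.003 | 0.026 | 0.172 | 0.172 | 0.172 |
| Exponential: $\rho$ | 1.149 | 1.620 | 2.259 | 2.101 | 2.036 |
| Exponential: $\lim\epsilon^*$ | 0.035 | 0.120 | 0.201 | 0.183 | 0.176 |

Table 1: Limits of the robust least core value as $N\to\infty$, from Theorem 3.

For uniform demands, the instability does not vanish as $c/p\to1$. The stability at high cost-to-price ratios in [7, Theorem 4] depends on the atom at the lowest demand.

## 6 Conclusion

When only univariate marginals are known and retailers are small, the least instability of a rule based on the total payoff is asymptotically $(\sqrt\rho-1)/(\sqrt\rho+1)$. It is attained by paying the stand-alone profits and dividing the remainder according to the scarcer of surplus and shortage. Fixed percentages cost at most a further factor of two. For finitely supported demands with bounded relative dispersion, the robust least core value has an efficient approximation scheme, but no fully polynomial one unless P = NP.

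Two questions remain open: whether an approximation scheme exists without the dispersion bound, and what the sharp upper bounds are for multivariate marginals with joint ordering.

## 7 Appendix

### Evaluation of a Single Coalition

**Lemma 4.** *In the setting of Section 4.2, with $V=1$ and $\eta\le1/4$, the value $v^{\max}(S)$ can be computed within $8\eta$ in time polynomial in the input size and $\kappa/\eta$.*

**Proof.** Clip $X_i$ to $[-\kappa^2/\eta,\kappa^2/\eta]$ and round it to a nearest multiple of $\eta/N$. Call the result $\hat X_i$. Since $\sum_i\mathbb EX_i^2\le\kappa^2$, we have $\sum_i\mathbb E|X_i-\hat X_i|\le2\eta$.

Replacing $X$ by $\hat X$ changes each of $v_P(S)$ and $v_P(\mathcal N)$ by at most $2\eta$. The new denominator is at least $1/2$ and the original ratio lies in $[0,1]$. The ratio therefore changes by at most $8\eta$, uniformly in $P$.

Build a layered network whose nodes in layer $j=0,\dots,N$ are the possible values of
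$$\Big(\sum_{i\le j,\ i\in S}\hat X_i,\ \sum_{i\le j}\hat X_i\Big).$$
Each coordinate takes $O(N^2\kappa^2/\eta^2)$ values. From every node in layer $j-1$, draw one labelled arc for each support point of $X_j$, leading to the updated pair.

Consider unit flows from layer $0$ to layer $N$ in which, for each $j$, the arcs with a given label carry that support point's probability in total. Every $P\in\mathcal P$ induces such a flow. Conversely, a path decomposition of such a flow gives a member of $\mathcal P$ with the same distribution on the last layer.

Both rounded payoffs are affine functions of that last distribution. Maximizing their ratio is thus a linear-fractional program of polynomial size with a positive denominator. The transformation of [3] turns it into a linear program. □
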